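# A Law of the Multiply Iterated Logarithm for the Weights of Generalized Fuzzy CMAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the weights of a generalized fuzzy CMAC become when it learns at a fixed stable rate $\eta$ from independent samples. The target is continuous, the input density is bounded above and below, and the noise is independent of the input, with extreme values $\pm\sigma\neq0$. For piecewise analytic networks satisfying a connectivity condition, the largest squared norm of the weights up to time $t$ is almost surely of order $\log t/\log_{K+1}t$. Here $\log_k$ is the $k$-fold iterated logarithm and $K$ is an integer, the depth of the network. The depth depends on the &-operation. With triangular membership functions, it is the number of grid cells for the product, and the number of rules minus the number of inputs for the minimum. For these two networks and representable targets, the exact constant is $2\eta\sigma^2/(2-\eta)$.

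**Key words:** fuzzy CMAC, &-operation, weight drift, iterated logarithm, perpetuity.

Albus's CMAC [1] stores a function in weights that are each used in a small part of the input space. Fuzzy CMAC replaces its binary addressing by firing strengths. Wang, Baldwin and Martin [2] allowed these strengths to be formed by an arbitrary &-operation. They showed that learning on a repeated finite training set approaches a limit cycle, which tends to the least square solution as the learning rate tends to zero.

Those conclusions are the same for every &-operation. A network in service, however, keeps receiving new samples. How large do its weights then become, and does the &-operation matter?

The closest earlier results are as follows.

(1) On a finite training set the weights stay bounded in every order of presentation. This follows from the work of Aharoni, Duchet and Wajnryb and of Meshulam; see [3] for an account and an extension. Weight drift under unfavourable inputs is known for LMS filters [4] and for CMAC controllers [5].

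(2) For linear stochastic approximation, polynomial tail bounds are known for fixed steps [6], and sub-Weibull bounds for nonexpansive updates with decreasing steps [7].

(3) The stationary weight vector is a multivariate perpetuity. For scalar perpetuities with bounded increments, Goldie and Grübel [8] found tails $\exp(-\Theta(z\log z))$. Hitczenko and Wesołowski [9] showed that this form persists for all beta-like laws of the multiplier, and Kołodziejek [10] treated general laws.

We show that the locality of a CMAC produces a hierarchy of tails, which we have not found in the literature. Under assumptions (A1)–(A4) below and the connectivity condition of Definition 2, the squared norm has stationary tail $\exp(-\Theta(z\log_Kz))$. With two inputs and three triangular membership functions on each, $K=4$ for the product and $K=7$ for the minimum.

The mechanism is as follows. One cell can accumulate squared norm $z$ with probability $\exp(-\Theta(z\log z))$, because each of about $z$ inputs must land very near a zero of the output. With a second cell, the first need only be filled to level $\log z$. A few well-placed inputs then empty it into a weight that it does not use, and the process repeats. The cost falls to $z\log\log z$, and each further level adds a logarithm.

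## 1 Generalized Fuzzy CMAC and Its Depth

This section fixes the model, defines the depth, and computes it for the usual networks.

Let $X\subset\mathbb R^N$ be a box. The basis function $b_j(x)$ of rule $j$, $1\le j\le n$, combines $N$ continuous membership values by an &-operation [2]. We suppose that some rule fires at every input and that the selection vector selects all rules that fire. Put $w=b/\sum_jb_j$. With $\eta=\alpha/M$, the learning rule of [2] is

$$v_t=v_{t-1}+\eta e_tw(x_t),\qquad e_t=Y_t-v_{t-1}\cdot w(x_t).\tag{1}$$

The following assumptions hold throughout.

**(A1)** $0<\eta<2/q$, where $q=\max_X|w|^2\le1$. This is the condition of [2, Theorem 9], imposed at every input.

**(A2)** The $x_t$ are i.i.d., with a density lying between two positive constants on $X$.

**(A3)** $Y_t=f(x_t)+\xi_t$ with $f$ continuous. The $\xi_t$ are i.i.d. and independent of the inputs, $|\xi_t|\le\sigma$, and their support contains $\pm\sigma$, where $\sigma>0$.

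**(A4)** $X$ is tiled by finitely many closed convex $N$-dimensional polytopes, called *pieces*. On each piece, $w$ agrees with a map that is real analytic on a neighbourhood of the piece.

Write $S(U)=\operatorname{span}w(U)$, and let $\Pi_P$ be the orthogonal projection onto $S(P)$. We assume $S(X)=\mathbb R^n$, since the orthogonal component of $v$ is neither used nor changed. The approximation error is $\Delta=\min_v\max_X|f-v\cdot w|$.

The linear part of (1) is $E_x=I-\eta w(x)w(x)^T$. By (A1), $E_x$ fixes the vectors orthogonal to $w(x)$ and shortens all others. This has two consequences.

**(F1)** Two runs driven by the same samples never move apart.

**(F2)** A product $E_{y_m}\cdots E_{y_1}$ is a strict contraction on $\operatorname{span}\{w(y_1),\dots,w(y_m)\}$.

Hence $\mathbb E\|E_{x_t}\cdots E_{x_1}\|$ decays geometrically, and $v_t$ converges in law to a unique stationary law $\pi$. We also use the standard energy identity of LMS analysis:

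$$|u+\eta ew|^2-|u|^2=2\eta er-\eta(2-\eta|w|^2)e^2,\qquad r=e+u\cdot w.\tag{2}$$

**Definition 1.** A *flat* is a space $S(U)$, where $U$ is a possibly empty union of pieces. The *height* of a flat $S$ is the largest $k$ for which there are flats $\{0\}=S_0\subsetneq\cdots\subsetneq S_k=S$. The *depth* $K$ of the network is the height of $\mathbb R^n$.

**Definition 2.** A *ladder* consists of:

- connected unions of pieces $U_1\subset\cdots\subset U_K$;
- pieces $P_k\subset U_k$, with $w$ nonconstant on $P_1$;
- for $k<K$, segments $\gamma_k:[0,1]\to P_{k+1}$ with $z_k=\gamma_k(0)\in U_k$ and $S(\gamma_k)\not\subset S(U_k)$.

A network that has a ladder is called *regular*.

Let $Q_k$ be the orthogonal projection onto $S(U_k)^\perp$. By analyticity there is a unit vector $\theta_{k+1}\perp S(U_k)$ such that

$$Q_kw(\gamma_k(s))=cs^m(\theta_{k+1}+O(s))\quad\text{for some }c>0,\ m\ge1.\tag{3}$$

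Put $V_1=S(P_1)$ and $V_{k+1}=V_k\oplus\mathbb R\theta_{k+1}$. The ladder is *tight* if $S(\gamma_k)\subset V_{k+1}$ for all $k<K$.

A *triangular network* has $m_i\ge2$ knots on axis $i$, including its endpoints, and the usual hat functions as membership functions. It has one rule for each grid vertex, so $n=\prod m_i$.

**Theorem 1.**

(a) A triangular network with the product has $K=\prod(m_i-1)$.

(b) A triangular network with the minimum has $K=\prod m_i-N$.

In both cases there is a tight ladder, $q=1$, and $|w|=1$ at a point of $P_1$.

*Proof.* At grid vertex $j$ we have $w=\chi_j$, the $j$th coordinate vector. Thus $S(X)=\mathbb R^n$ and $q=1$. Every piece used below contains a grid vertex.

(a) The pieces are the grid cells. Each strict inclusion of flats adds a cell, so $K$ is at most the number of cells.

Order the cells lexicographically, and let $U_k$ be the union of the first $k$. The top vertex $j$ of a cell, where all coordinates are largest, belongs to no earlier cell. Unless the cell is the first, one of its edges leads to $j$ from the top vertex $j'$ of an earlier cell. Take this edge as $\gamma_k$. Then $S(\gamma_k)=\operatorname{span}\{\chi_{j'},\chi_j\}$ and $\theta_{k+1}=\chi_j$. Since $\chi_{j'}\in V_k$, the ladder is tight.

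(b) The pieces are the simplices of the barycentric subdivisions of the cells. On such a simplex, after reordering the axes, the normalized distances from a grid vertex satisfy $0\le t_1\le\cdots\le t_N\le1/2$. The nonzero firing strengths are $t_1,\dots,t_N$ and $1-t_N$, with repetitions. So $b$ is affine on the simplex, and its span has dimension $N+1$. Therefore $K\le n-N$.

Order the simplices so that each after the first shares a facet with an earlier one. Each raises the dimension of the accumulated span by at most one. Let $U_k$ be the largest initial union whose span has dimension $N+k$, for $1\le k\le n-N$. Let $P_{k+1}$ be the next simplex, and let $\gamma_k$ join its shared facet to the opposite vertex. This is a ladder with $V_k=S(U_k)$, so it is tight. ∎

**Remark 1.** With the product, B-spline membership functions of order at least two and simple interior knots also give a regular network whose depth is the number of cells. Indeed, in lexicographic order each cell fires a rule that is silent on all earlier cells. Gaussian membership functions with the product and nonconstant $w$ give a regular network with $K=1$.

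The two quantities to be determined are

$$G(t)=\frac{\log_{K+1}t}{\log t}\max_{s\le t}|v_s|^2,\qquad G_\pi(z)=\frac{z\log_Kz}{-\log\pi(|v|^2>z)}.$$

## 2 Upper Bound on the Growth of the Weights

Here we bound exponential moments by induction on the height of a flat. No ladder is needed. The induction is in the spirit of the deterministic boundedness proofs discussed in [3], and the use of exponential moments follows [8, 9].

**Theorem 2.** There are $a,A>0$ such that, for every piece $P$, every $v$ and every $\delta>0$,

$$\mathbb P\big(|v\cdot w(x)|\le\delta\ \big|\ x\in P\big)\le A\,(\delta/|\Pi_Pv|)^a.\tag{4}$$

For triangular networks with the product or the minimum, every $a\in(0,1)$ is admissible.

*Proof.* We may take $v$ to be a unit vector in $S(P)$. At every $x\in P$, some directional derivative of $v\cdot w$, of some order $j\ge0$, is nonzero. It stays bounded away from zero near $(v,x)$, and finitely many such neighbourhoods cover all pairs.

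If $|g^{(j)}|\ge c$ on an interval and $j\ge1$, then $\{|g|\le\delta\}$ has measure at most $C_j(\delta/c)^{1/j}$ [11]. Together with Fubini's theorem, this gives (4).

For the minimum, $v\cdot w$ is a nonzero affine function divided by a function bounded above and below, so $a=1$ works. For the product, $v\cdot w$ is multi-affine on the cell. For $a<1$ we have $\int_0^1|(1-s)\alpha+s\beta|^{-a}ds\le C_a\max(|\alpha|,|\beta|)^{-a}$. Applying this in each variable bounds $\int_P|v\cdot w|^{-a}$, and Markov's inequality gives (4). ∎

**Theorem 3.** There is $c>0$ with the following property. For every flat $S$ and every nonzero $u\in S$, there is a flat $S'\subsetneq S$ such that

$$v\in u+S',\quad |v|^2\le(1+c^2)|u|^2\quad\Longrightarrow\quad|\Pi_Pv|\ge c|u|$$

for all pieces with $S(P)\subset S$ and $S(P)\not\subset S'$.

*Proof.* Choose $C_1\ge1$ such that, for every family of pieces and every $u$, the projection of $u$ on their joint span has norm at most $C_1\max_P|\Pi_Pu|$. Put $\epsilon=1/(8C_1)$, and let $m$ be the number of pieces.

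One of the intervals $(\epsilon d,d]$, with $d=\epsilon^j|u|$ and $0\le j\le m$, contains none of the numbers $|\Pi_Pu|$. Let $S'$ be the sum of the spaces $S(P)\subset S$ with $|\Pi_Pu|\le\epsilon d$. The projection of $u$ on $S'$ has norm at most $d/8<|u|$, so $S'\ne S$.

If $v\in u+S'$ and $|v|^2-|u|^2\le d^2/8$, the projection of $v$ on $S'$ has norm at most $3d/8$. Hence $|v-u|\le d/2$. The pieces in question have $|\Pi_Pu|>d$, and so $|\Pi_Pv|\ge d/2$. Take $c=\epsilon^m/3$. ∎

Let $v^*$ attain $\Delta$, write $\exp_k$ for the $k$-fold exponential, and put

$$W_t=|v_t-v^*|^2,\qquad B=\frac{\eta(\sigma+\Delta)^2}{2-\eta q}.$$

**Theorem 4.** Let $\beta>2B/a$. For all sufficiently large $\lambda$, uniformly in $v_0$ and $T$,

$$\sum_{0\le t<T}\mathbb E\,e^{\lambda(W_t-W_0)}\le T\exp_{K+1}(\beta\lambda).$$

*Proof.* Subtracting $v^*$, we may assume $v^*=0$ and $|Y_t|\le\sigma+\Delta$. Completing the square in (2) gives

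$$W_t-W_{t-1}\le B-\eta(2-\eta q)\big(|v_{t-1}\cdot w(x_t)|-C\big)_+^2.$$

Sum (4) over the unit intervals for $|v_{t-1}\cdot w(x_t)|$. For $\lambda\ge1$ this yields

$$\mathbb E\big[e^{\lambda(W_t-W_{t-1})}\ \big|\ v_{t-1}=v,\ x_t\in P\big]\le Ce^{\lambda B}|\Pi_Pv|^{-a}.\tag{5}$$

For a flat $S$, let $\tau_S$ be the first $t\ge1$ at which $x_t$ lies in a piece with $S(P)\not\subset S$. If $S\neq\mathbb R^n$, then $\mathbb E\tau_S\le1/p_0$, where $p_0$ is the least probability of a piece. Let $F_k(\lambda)$ be the least constant such that

$$\mathbb E\sum_{0\le t<\tau_S\wedge T}e^{\lambda(W_t-W_0)}\le F_k(\lambda)\,\mathbb E(\tau_S\wedge T)$$

for all flats of height at most $k$, all $v_0$ and all $T\ge1$. Clearly $F_0=1$. We show by induction that, for every $\beta>2B/a$ and $k\ge1$, $F_k(\lambda)\le\exp_{k+1}(\beta\lambda)$ for large $\lambda$. The case $S=\mathbb R^n$, where $\tau_S=\infty$, is the assertion.

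Fix $S$ of height at most $k$. We may assume $v_0\in S$, since the component orthogonal to $S$ plays no part before $\tau_S$. Put $H=\max\{F_{k-1}(\lambda),F_{k-1}(\lambda+1)\}/p_0$, and let $L>0$ be chosen below.

Divide time into rounds starting at $0=t_0<t_1<\cdots$. In a round starting at state $u$, take $S'$ from Theorem 3 if $|u|\ge L$, and $S'=\{0\}$ otherwise. The round ends with the first sample from a piece with $S(P)\not\subset S'$.

Let $D$ be the increase of $W$ in the round before this last sample. By the definition of $H$, both $\mathbb Ee^{\lambda D}$ and $\mathbb Ee^{(\lambda+1)D}$ are at most $H$.

Suppose $|u|\ge L$. On $\{D\le c^2|u|^2\}$ we apply Theorem 3 and (5) to the last sample. On the complement we use $e^{\lambda D}\le e^{(\lambda+1)D}e^{-c^2|u|^2}$. Conditionally on the start of the round,

$$\mathbb E\big[e^{\lambda(W_{t_{j+1}}-W_{t_j})};\,t_{j+1}<\tau_S\big]\le He^{\lambda B}\big(C|u|^{-a}+e^{-c^2|u|^2}\big)\le C_2He^{\lambda B}|u|^{-a}.$$

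With $L=(2C_2He^{\lambda B})^{1/a}$, this is at most $1/2$. If $|u|<L$, the round is a single step and ends with $W\le L^2+B$.

Hence $A_j=\mathbb E[e^{\lambda W_{t_j}};\,t_j<\tau_S\wedge T]$ satisfies

$$A_{j+1}\le\tfrac12A_j+e^{\lambda(L^2+B)}\,\mathbb P(t_j<\tau_S\wedge T).$$

These probabilities sum to at most $\mathbb E(\tau_S\wedge T)$. Round $j$ contributes at most $HA_j$ to $\mathbb E\sum_te^{\lambda W_t}$. Summing over $j$ gives

$$F_k(\lambda)\le4He^{\lambda(L^2+B)}.$$

For $k=1$, $H$ is constant and $L^2=Ce^{2B\lambda/a}$, which proves the claim. For $k\ge2$, use the induction hypothesis with $\beta'\in(2B/a,\beta)$. Then $\log F_k(\lambda)$ is at most a fixed power of $\exp_k(\beta'(\lambda+1))$. For large $\lambda$ this is at most $\exp_k(\beta\lambda)$. ∎

**Theorem 5.** Almost surely $\limsup_{t\to\infty}G(t)\le2B/a$. Also $\limsup_{z\to\infty}G_\pi(z)\le2B/a$.

*Proof.* Choose $\lambda$ by $\exp_K(\beta\lambda)=\epsilon\log T$, so that $\lambda\sim\beta^{-1}\log_{K+1}T$. By Theorem 4,

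$$\mathbb P\Big(\max_{t<T}W_t>W_0+(1+2\epsilon)\lambda^{-1}\log T\Big)\le T^{-\epsilon}.$$

Apply the Borel–Cantelli lemma along $T=2^j$, and let $\epsilon\downarrow0$ and $\beta\downarrow2B/a$.

Starting from $v^*$, Theorem 4 and Fatou's lemma give $\mathbb E_\pi e^{\lambda W}\le\exp_{K+1}(\beta\lambda)$. The choice $\exp_K(\beta\lambda)=z$ then gives $\pi(W>z)\le\exp(z-\beta^{-1}z\log_Kz)$. The shift by $v^*$ does not affect either limit. ∎

## 3 Proof of the Multiply Iterated Logarithm Law

We now fix a ladder and construct sample sequences that match the upper bound. Theorem 6 treats the first rung, and Theorems 7 and 8 pass from one rung to the next.

**Definition 3.** A unit vector $\theta\in S(U_k)$ has *price* $\kappa$ on rung $k$ if the following holds for every $\epsilon>0$ and all large $R$. There are an integer $t\le C_\epsilon R^2$ and an event, determined by the first $t$ samples, of probability at least

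$$\exp\big(-(\kappa+\epsilon)R^2\log_kR^2\big),$$

on which $x_1,\dots,x_t\in U_k$ and the run from $v_0=0$ satisfies $|v_t-R\theta|\le\epsilon R$.

**Remark 2.** To establish a price, we may start from any fixed $v_0$ of norm $o(R)$, by (F1). We may also let $t\le C_\epsilon R^2$ be random, since fixing its most likely value costs only a polynomial factor.

When using a price, we may require $|v_t-R\theta|\le\epsilon R$ simultaneously for all $v_0\in S(U_k)$ with $|v_0|\le2R$. To arrange this, prefix a fixed number of samples from $U_k$ whose linear part has small norm on $S(U_k)$. By (F2) this has positive probability.

**Theorem 6.** Let $d=\dim S(P_1)$. For a dense set of $y_1\in P_1$, there are interior points $y_1,\dots,y_{d-1}$ of $P_1$ and a unit vector $\theta_1\in S(P_1)$ such that:

(i) the $w(y_i)$ are linearly independent, and $\theta_1\cdot w$ vanishes with nonzero gradient at each $y_i$;

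(ii) $\theta_1$ has price $1/(2B_1)$ on rung 1, where $B_1=\eta\sigma^2/(2-\eta|w(y_1)|^2)$.

*Proof.* The map $w$ is nonconstant on $P_1$ and its coordinates sum to one. So $w(y)$ and some $\partial_jw(y)$ are independent at some interior point, and they can be completed to a basis of $S(P_1)$ by values of $w$.

Thus, for each $i$, the analytic function $\det(w(y_1),\dots,w(y_{d-1}),\partial_jw(y_i))$, computed in $S(P_1)$, is not identically zero. On a dense set of tuples all these determinants are nonzero. A unit normal $\theta_1$ to the $w(y_i)$ then satisfies (i).

Write $v=h\theta_1+u$ with $u\in S(P_1)\cap\theta_1^\perp$. Consider the following period of triples $(y,\xi,p)$. First, the pair

$$(y_1,\sigma,\sigma/2),\quad(y_1,-\sigma,-\sigma/2)$$

is repeated $\ell$ times. Then $(y_i,\sigma,0)$ is used once for each $i=2,\dots,d-1$. Each triple defines an ideal step

$$u\mapsto u+\eta ew(y),\qquad e=f(y)+\xi-p-u\cdot w(y).$$

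By (F2), the period map is a strict contraction, uniformly in $\ell$. Its constant term is bounded uniformly in $\ell$, because $|1-\eta|w(y_1)|^2|<1$. Hence its periodic orbit is bounded uniformly in $\ell$.

In the alternating part, successive errors satisfy $e'=(1-\eta|w(y_1)|^2)e\mp\sigma$. They therefore approach $\pm\sigma/(2-\eta|w(y_1)|^2)$ geometrically, with the sign of $p$. Over one period of the periodic orbit,

$$\sum2\eta ep\ge2\ell B_1-C,$$

with $C$ independent of $\ell$. Fix $\ell$ large and then $\delta$ small.

Start the true run with $u$ on the periodic orbit and $h=h_0$, a large constant. At the step $(y,\xi,p)$, require

$$|x_t-y|\le\delta,\qquad|h\,\theta_1\cdot w(x_t)-p|\le\delta,\qquad|\xi_t-\xi|\le\delta.$$

By (i), this has conditional probability at least $c_\delta/h$ whenever $h\ge h_0/2$.

The true update of $u$ differs from the ideal one by $o_\delta(1)(1+|u|)$. By contraction, $u$ stays within $o_\delta(1)$ of the periodic orbit. Each step changes $h$ by $O(1/h)$, and it changes $h^2$ by at least $2\eta e_t\,h\,\theta_1\cdot w(x_t)=2\eta ep+o_\delta(1)$.

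So $h$ stays above $h_0/2$, and over each period $h^2$ gains at least $(1-\epsilon)B_1$ per step. Thus $h$ reaches $R$ within $R^2/((1-\epsilon)B_1)+O(1)$ steps, each of probability at least $c_\delta/R$. This proves (ii). ∎

**Definition 4.** A *discharge* of a unit vector $\theta\in S(U_k)$, $k<K$, is a finite sequence of moves starting at $u=\theta$. Each move has one of two forms:

(I) $u\mapsto E_yu$, with $y\in U_k$;

(II) $u\mapsto u+\eta ew(z_k)$, where $e+p=-u\cdot w(z_k)$.

All the numbers $e$ and $p$ must be nonzero and have one common sign $\varsigma$. The *yield* of the discharge is $\sum2\eta ep$.

By (2), a move of type (II) lowers $|u|^2$ by exactly

$$2\eta ep+\eta(2-\eta|w(z_k)|^2)e^2.\tag{6}$$

**Theorem 7.** Suppose $\theta$ has price $\kappa$ on rung $k<K$ and has a discharge of yield $g>0$ and sign $\varsigma$. Then $\theta'=\varsigma\theta_{k+1}$ has price $\kappa/g$ on rung $k+1$.

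*Proof.* Write $S=S(U_k)$, $Q=Q_k$, $\gamma=\gamma_k$, and $v=u+h$ with $u\in S$ and $h\perp S$. Samples from $U_k$ neither use nor change $h$. Put $\rho=\sqrt{\log R}$ and fix a small $\delta>0$. Below, $o(1)$ refers to letting $R\to\infty$ and then $\delta\to0$.

Let $\mathcal C_\delta$ be the convex cone $\{h\perp S:h\cdot\theta'\ge(1-\delta)|h|\}$. By (3), there is $s_0>0$ such that, for $0<s\le s_0$,

$$0\ne\varsigma Qw(\gamma(s))\in\mathcal C_{\delta/2},\qquad|w(\gamma(s))-w(z_k)|\le\delta.$$

Choose a constant $A_0$ so large that $\varsigma h\cdot w(\gamma(s_0))>\rho\max|p|$ whenever $h\in\mathcal C_\delta$ and $|h|\ge A_0\rho$. Start from $v_0=A_0\rho\theta'$, and repeat the following cycle. At the start of each cycle we will have $|u|\le2\rho$, $h\in\mathcal C_\delta$ and $|h|\ge A_0\rho$.

*Charging.* Use the price of $\theta$ and Remark 2, at scale $\rho$, to obtain $|u-\rho\theta|\le\delta\rho$. This has probability at least $\exp(-(\kappa+\delta)\rho^2\log_k\rho^2)$.

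*Discharging.* For a move of type (I), require an input in $U_k$ within $\delta$ of $y$. This has probability at least $c_\delta$.

For a move of type (II), note that $h\cdot w(\gamma(0))=0$. So there is a least $s\in(0,s_0)$ with $h\cdot w(\gamma(s))=\rho p$. Require an input $x\in P_{k+1}$ within $R^{-2}$ of $\gamma(s)$. This has probability at least $cR^{-2N}$. As long as $|h|\le2R$, we have

$$h\cdot w(x)=\rho p+O(1/R),\qquad|Qw(\gamma(s))|\ge\rho|p|/(2R).$$

The second estimate shows that $\varsigma Qw(x)\in\mathcal C_\delta$ for large $R$.

The targets are bounded and the discharge has fixed length. Hence $u/\rho$ follows the discharge to within $o(1)$. At a move of type (II), the true error is $\rho(e+o(1))$, which has sign $\varsigma$. The increment of $h$ therefore lies in $\mathcal C_\delta$ and has norm $O(\rho)$. Moreover, $|h|^2$ increases by at least $2\eta\rho^2(ep+o(1))$. No move increases $|u|$ in the exact discharge, so the cycle ends with $|u|\le2\rho$.

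Each cycle thus adds at least $(g-o(1))\rho^2$ to $|h|^2$. Stop after the first cycle with $|h|\ge R$. This takes at most $(1/g+o(1))R^2/\rho^2$ cycles and $O(R^2)$ samples, and it leaves $|v-R\theta'|=o(1)R$. The negative logarithm of the probability of one cycle is at most

$$(\kappa+\delta)\rho^2\log_k\rho^2+C\log R=(\kappa+o(1))\rho^2\log_{k+1}R^2.$$

Multiplying by the number of cycles proves the theorem. ∎

The next theorem shows that a transfer is always possible, and that on a tight ladder it loses arbitrarily little.

**Theorem 8.** Let $k<K$.

(a) Every unit vector $\theta\in S(U_k)$ has a discharge of positive yield.

(b) If the ladder is tight, each of $\pm\theta_k$ has discharges of one fixed sign with yields arbitrarily close to 1.

*Proof.* (a) Let $\mathcal L$ be the span of the images of $\theta$ under all finite products of the $E_y$, $y\in U_k$. It is invariant under each $E_y$. Hence each $w(y)$ either lies in $\mathcal L$ or is orthogonal to it.

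These alternatives define disjoint closed subsets of the connected set $U_k$. The first is nonempty, because $0\ne\theta\in S(U_k)$. So $w(z_k)\in\mathcal L$, and some product sends $\theta$ to a vector $u$ with $u\cdot w(z_k)\ne0$. Finish with one move of type (II), taking $e=p=-u\cdot w(z_k)/2$.

(b) Write $u\leadsto u'$ if $u'$ is a limit of images of $u$ under finite products of the $E_y$, $y\in U_k$. All these products have norm at most one, so the relation is transitive and closed. It is also preserved by a common scalar factor, and it persists when $k$ increases.

Call a nonzero $u\in V_k$ *steerable* if there are $\dim V_k-1$ segments with the following properties:

- each lies in a piece of $U_k$ and is mapped by $w$ into $V_k$;
- $u\cdot w$ has a simple interior zero on each;
- the values of $w$ at these zeros are linearly independent.

Steerable vectors form an open cone in $V_k$, symmetric under $u\mapsto-u$.

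*Step 1: if two unit vectors are joined by a path of steerable unit vectors, then each leads to the other under $\leadsto$.*

This is the usual local controllability argument. Near a steerable vector, the zeros $y_i(u)$ depend smoothly on $u$. The fields $Z_i(u)=w(y_i(u))$ form a basis of $V_k\cap u^\perp$. For small $e$ of either sign, choose $y$ on the $i$th segment with $u\cdot w(y)=-e$. Then

$$E_yu=u+\eta eZ_i(u)+O(e^2).$$

So products of the $E_y$ approximate the flows of $\pm Z_i$, and these flows preserve the norm. By the inverse function theorem, their compositions reach every nearby unit vector and return from it. Covering the path by such neighbourhoods completes the step.

*Step 2: $\theta_k\leadsto u$ for some steerable unit vector $u\in V_k$.*

For $k=1$, $\theta_1$ is itself steerable by Theorem 6(i). Suppose the claim holds for $k$. Tightness gives $w(z_k)\in V_{k+1}\cap S(U_k)=V_k$. By openness and symmetry, there is a steerable $u\in V_k$ with $u\cdot w(z_k)<0$.

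Consider $\theta_{k+1}+\epsilon u$. It has the same zeros as $u$ on the old segments. On $\gamma_k$, its zeros near $z_k$ solve

$$-\frac{\theta_{k+1}\cdot w(\gamma_k(s))}{u\cdot w(\gamma_k(s))}=\epsilon.$$

By (3), the left side is analytic and equals $c's^m(1+O(s))$ with $c'>0$. So for every small $\epsilon>0$ there is a simple zero with $s>0$, at which $w\notin V_k$.

The normalized vectors $\theta_{k+1}+\epsilon u$, $0<\epsilon\le\epsilon_0$, therefore form a path of steerable vectors in $V_{k+1}$ tending to $\theta_{k+1}$. Step 1 and closedness prove the claim for $k+1$.

*Step 3: construction of the discharge.*

By Steps 1 and 2, the given vector $\pm\theta_k$ leads to a steerable unit vector $u$ with $u\cdot w(z_k)\ne0$. Let $\varsigma=-\operatorname{sign}(u\cdot w(z_k))$. Fix $\tau>0$ so small that $\hat u=u+\varsigma\tau w(z_k)$ satisfies

$$\varsigma\,\hat u\cdot w(z_k)<0,\qquad\mu=|\hat u|<1,\qquad\hat u\leadsto\mu u.$$

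Pass from $u$ to $\hat u$ by $J$ moves of type (II) with $e=\varsigma\tau/(\eta J)$. For large $J$, all the corresponding $p$ have sign $\varsigma$. By (6), their yield is $1-\mu^2-O(1/J)$.

Return to $\mu u$ and repeat at scale $\mu$. After $\ell$ repetitions, the yield is $1-\mu^{2\ell}-O(1/J)$. Finally, replace each use of $\leadsto$ by a sufficiently accurate finite product, keeping the numbers $e$. This changes the numbers $p$, and hence the yield, arbitrarily little. ∎

We can now prove the main result.

**Theorem 9.** Assume (A1)–(A4), and let the network be regular of depth $K$. There are constants $0<c_-\le c_+<\infty$ such that, for every $v_0$, almost surely

$$c_-\le\liminf_{t\to\infty}G(t)\le\limsup_{t\to\infty}G(t)\le c_+.$$

The same bounds hold for $G_\pi(z)$ as $z\to\infty$.

For a triangular network with the product or the minimum, $K$ is given by Theorem 1, and one may take

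$$c_-=\frac{2\eta\sigma^2}{2-\eta},\qquad c_+=\frac{2\eta(\sigma+\Delta)^2}{2-\eta}.$$

In particular, if such a network represents $f$ exactly, then

$$\max_{s\le t}|v_s|^2\sim\frac{2\eta\sigma^2}{2-\eta}\,\frac{\log t}{\log_{K+1}t}\quad\text{a.s.},\qquad-\log\pi(|v|^2>z)\sim\frac{2-\eta}{2\eta\sigma^2}\,z\log_Kz.$$

*Proof.* The upper bounds follow from Theorem 5. In the triangular cases, $q=1$ and we let $a\uparrow1$.

By Theorems 6, 7 and 8(a), some unit vector has a finite price $\kappa$ on rung $K$. On a tight ladder, Theorem 8(b) shows that the price does not increase from one rung to the next, so we may take $\kappa=1/(2B_1)$. Also $S(U_K)=\mathbb R^n$, since otherwise the depth would exceed $K$.

Start from $v_0\sim\pi$. For large $R$, $|v_0|\le2R$ with probability at least $1/2$. Remark 2 and stationarity give

$$\pi\big(|v|\ge(1-\epsilon)R\big)\ge\tfrac12\exp\big(-(\kappa+\epsilon)R^2\log_KR^2\big).$$

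Thus $\liminf G_\pi(z)\ge1/\kappa$.

For the almost sure bound, put

$$R^2=\frac{(1-\epsilon)\log T}{(\kappa+\epsilon)\log_{K+1}T}.$$

For large $T$, the event of Remark 2 has probability at least $T^{-1+\epsilon}$ and involves at most $\log T$ samples. The first $T$ samples contain $\lfloor T/\log T\rfloor$ independent trials of this event. All of them fail with probability at most $\exp(-T^\epsilon/(2\log T))$, which is summable in $T$.

A successful trial either starts with $|v|>2R$ or ends with $|v|\ge(1-\epsilon)R$. Hence $\liminf G(t)\ge1/\kappa$ almost surely.

In the triangular cases, let $y_1$ approach a grid vertex of $P_1$. Then $1/\kappa=2B_1$ tends to $2\eta\sigma^2/(2-\eta)$. ∎

## 4 Conclusion

Under random sampling with bounded, nonconstant noise, the weights of a regular generalized fuzzy CMAC are almost surely unbounded at every fixed stable learning rate. Their growth is governed by the depth, which depends on the &-operation as well as on the grid. For the two triangular networks with representable targets, the leading constant involves only the learning rate and the range of the noise. It does not involve the noise variance, the input density or the knot spacing.

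These results are asymptotic. For large $K$ they describe the structure of the tail, and they do not predict the size of the weights at feasible training times. We have not determined the exact constant when $\Delta>0$ or for higher-order B-splines, nor the growth rate for networks without a ladder.
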